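# The Limit of Chunk Guidance: Minimax Regret of Single-Step Policies Learned from Approximate Chunked Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

Chunk-Guided Q-Learning (CGQ) uses backups over action chunks to train a policy that acts one step at a time. We determine how far any method of this kind can go. Consider finite discounted MDPs with values in $[0,1]$ and effective horizon $H\ge2$. Suppose every Bellman backup over at most $h\le H$ actions is available with sup-norm error $\varepsilon$, and that open-loop chunks of length $h$ lose at most $\Delta$. The minimax regret of a single-step policy is then of order

$$\min\{1,\ \varepsilon H,\ \Delta+\varepsilon H/h+(\varepsilon H)^2\}.$$

For unrestricted policies the last term disappears. For policies with chunks of length $k$ dividing $h$, it becomes $(\varepsilon H/k)^2$. Guidance can therefore square the single-step error $\varepsilon H$, but in the worst case it cannot postpone failure beyond $H\approx1/\varepsilon$. This holds even when an open-loop sequence is optimal from every state. The hard instance has exponentially many states, and we prove that this is necessary for constant regret at $H=1/\varepsilon$ when $\Delta=0$ and $h$ is large.

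## 1. Introduction

An error of $\varepsilon$ in each Bellman backup can cost $\varepsilon H$ over a horizon $H$. Backing up $h$ actions at once lowers this cost to $\varepsilon H/h$ and adds the suboptimality $\Delta$ of acting open-loop. This trade-off motivates action chunking in reinforcement learning (Li et al., 2025a).

Recent methods try to keep the long backup while discarding the long action. CGQ (Song et al., 2026) pulls a single-step critic toward a chunked one and returns a single-step policy. Decoupled Q-Chunking (DQC; Li et al., 2025b) distills a long-chunk critic for use by a short-chunk policy. Song et al. bound the error of their critic, which leaves a question about the policy:

> *How much of the horizon reduction in a chunked backup can be handed to a policy that does not execute the chunk?*

We answer it up to constant factors for backups with bounded sup-norm error. When $\Delta=0$ and $h\le H$, the worst-case regrets, capped at a constant, are as follows.

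| Backups | Policy | Regret |
|---|---|---|
| Single-step | Best possible | $\Theta(\varepsilon H)$ |
| Up to $h$ steps | Tabular CGQ with greedy extraction | $\Omega(\varepsilon H)$ |
| Up to $h$ steps | **Best possible single-step** | $\Theta(\varepsilon H/h+(\varepsilon H)^2)$ |
| Up to $h$ steps | Best possible | $\Theta(\varepsilon H/h)$ |

We make three contributions.

- **A lower bound for every method.** A policy that sees only the last $k\le H$ steps can be forced to lose order $\min\{1,\varepsilon H/k\}^2$. This holds with $\varepsilon$-accurate backups of every length and with $\Delta=0$ (Theorem 4.2).
- **A matching upper bound.** Guiding the policy's occupancy measure attains the minimax rate, given unlimited computation. Guiding the critic as CGQ does can miss it (Theorem 4.1 and Proposition 3.1).
- **A better rate on small state spaces.** With $S$ states, $\Delta=0$ and $h\le H=1/\varepsilon$, a stationary policy achieves regret $O(1/h+\sqrt{\varepsilon\log(S/\varepsilon)})$ (Theorem 4.4).

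## 2. Preliminaries

**Problem setting.** Let $M=(\mathcal S,\mathcal A,P,r,\mu,\gamma)$ be a finite MDP with rewards in $[0,1]$ and $1/2\le\gamma<1$. Write $H=1/(1-\gamma)$ and $H_k=1/(1-\gamma^k)$. Then $\gamma^H\ge1/4$, and $H_k\le2H/k$ for $k\le H$.

Values are normalized as $V^\pi(s)=(1-\gamma)\mathbb E^\pi_s\sum_t\gamma^tr_t$. The return is $J(\pi)=\langle\mu,V^\pi\rangle$, and the regret is $J^*-J(\pi)$. The occupancy measure is $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. All implicit constants are universal.

**Chunked backups.** Define

$$\mathcal T_aV(s)=(1-\gamma)r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V(s').$$

For a chunk $\mathbf a=(a_0,\dots,a_{\ell-1})$, let $\mathcal T_{\mathbf a}=\mathcal T_{a_0}\cdots\mathcal T_{a_{\ell-1}}$. The optimal value $V_h^*$ of an $h$-chunk policy is the fixed point of $V\mapsto\max_{|\mathbf a|=h}\mathcal T_{\mathbf a}V$. The *chunking gap* is $\Delta_h(M)=\|V^*-V_h^*\|_\infty$.

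**Approximate backups.** For $0<\varepsilon\le1$, an *$(\varepsilon,h)$-oracle* for $M$ is a family of maps $\widetilde{\mathcal T}_{\mathbf a}$ with

$$\|\widetilde{\mathcal T}_{\mathbf a}V-\mathcal T_{\mathbf a}V\|_\infty\le\varepsilon\qquad\text{for all }V\in[0,1]^{\mathcal S},\ 1\le|\mathbf a|\le h.$$

This expresses the premise of horizon reduction: a backup incurs one approximation error, whatever its length. A learner receives $\mathcal S,\mathcal A,\mu,\gamma,\varepsilon$ and the whole oracle, and outputs a policy. It may be randomized and has unlimited computation.

**Policies with a short window.** A policy has *window $k$* if it samples $a_t$ from a distribution determined by $t$ and $(s_{t-k+1},a_{t-k+1},\dots,s_t)$. This covers chunks of length $k$, stacks of $k$ observations, and delays below $k$. Window 1 gives the single-step policies, including randomized and time-dependent ones.

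Let $\mathcal R_k$ be the minimax expected regret of learners that output window-$k$ policies. The worst case is over all finite MDPs with discount $\gamma$ and $\Delta_h\le\Delta$, and all their $(\varepsilon,h)$-oracles. Let $\mathcal R_\infty$ be the same quantity for unrestricted policies.

**Survival MDPs.** Our examples pay reward 1 everywhere except in an absorbing failure state $\bot$, which pays 0. Failure is always avoidable, so the regret is $\mathbb E\gamma^\zeta$, where $\zeta$ is the hitting time of $\bot$.

Two survival MDPs are *$\varepsilon$-close* if every fixed action sequence, from every state, leads to state distributions within total variation (TV) distance $\varepsilon$. A backup is a convex combination of expectations of $[0,1]$-valued functions under these distributions. The exact backups of either MDP are therefore an $(\varepsilon,h)$-oracle for the other, for every $h$.

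## 3. Motivation: Two Obstacles to Chunk Guidance

### 3.1 Critic Regularization Can Repeat an Error at Every Step

Let $Q_c$ be the fixed point of Q-iteration with the oracle's $h$-step backups. In tabular form, with uniformly distributed data chunks and greedy policies, CGQ seeks a solution of

$$Q(s,a)=\arg\min_q\ \big(q-\widetilde{\mathcal T}_aV(s)\big)^2+\beta\,\mathbb E_{\mathbf b}\,\ell_\tau\big(Q_c(s,(a,\mathbf b))-q\big).\tag{1}$$

Here $V=\max_aQ(\cdot,a)$, the suffix $\mathbf b$ is uniform on $\mathcal A^{h-1}$, and $\ell_\tau(x)=|\tau-\mathbb 1\{x<0\}|\,x^2$. The case $\beta=\infty$ is pure distillation.

Take a survival MDP with one live state. Action 0 is safe, and action 1 fails with probability $\varepsilon$. Let the oracle flip the first action of each chunk and then back up exactly.

**Proposition 3.1.** *This is an $(\varepsilon,h)$-oracle, and $\Delta_h=0$. For every $h$, $\beta\in[0,\infty]$ and $\tau\in(0,1)$, the greedy policy of any $[0,1]$-valued solution of (1) has regret at least $\frac14\min\{1,\varepsilon H\}$.*

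The chunked policy plays $(1,0,\dots,0)$ and pays for the error once per chunk. The single-step policy pays at every step.

### 3.2 A Single-Step Policy Cannot Remember Its Plan

The second obstacle does not depend on the algorithm. Take states $w_0,w_1,f_0,f_1,\bot$, actions $\{0,1\}$, and an unknown bit $\theta$. Start in $w_0$ and put $\delta=\varepsilon/2$.

- In $w_i$, action $1-i$ fails. Action $i$ leads to $f_{(1-i)\oplus\theta}$ with probability $\delta$, and otherwise to $w_{1-i}$.
- In $f_j$, an action $a\ne j\oplus\theta$ fails with probability $\delta$. An action $a$ that does not fail leads to $w_{1-a}$.

**Proposition 3.2.** *The two MDPs are $\varepsilon$-close and have $\Delta_h=0$ for all $h$. Every stationary policy has regret $\Omega(\min\{1,\varepsilon^2H\})$ in one of them.*

The sequence $0,1,0,1,\dots$ is safe in both MDPs. A stationary policy in $f_j$ cannot tell which action continues it.

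**Implication.** A better form of guidance can remove the first obstacle, but some second-order loss must remain. We show that its worst-case size is $(\varepsilon H)^2$, a factor $H$ larger than in this example.

## 4. Optimal Chunk Guidance

### 4.1 Algorithm

We guide the policy toward the state-action pairs that the chunked policy visits. This uses every position in a chunk, whereas (1) transfers a preference about the first position only. Hats denote quantities in a fitted model.

> **Algorithm 1: Occupancy guidance**
>
> 1. Among the MDPs for which the given maps form an $(\varepsilon,h)$-oracle, choose $\widehat M$ with the smallest chunking gap.
> 2. Compute an optimal $h$-chunk policy $\pi_c$ of $\widehat M$.
> 3. With $\lambda=2\varepsilon H$, find an occupancy measure $d^\circ$ of $\widehat M$ that maximizes
> $$\langle d,\hat r\rangle-\lambda\|d-\hat d^{\pi_c}\|_1=\min_{\|b\|_\infty\le\lambda}\ \langle d,\hat r\rangle+\langle d-\hat d^{\pi_c},b\rangle.\tag{2}$$
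> Choose $b^\circ$ so that $(d^\circ,b^\circ)$ is a saddle point.
> 4. Return $\pi(a\mid s)\propto d^\circ(s,a)$. At states where $d^\circ$ vanishes, use an action that is optimal in $\widehat M$ for the reward $\hat r+b^\circ$.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Upper bound).** *Given any $(\varepsilon,h)$-oracle for $M$, Algorithm 1 returns a stationary policy with*

$$J^*-J(\pi)\le\min\Big\{8\varepsilon H,\ \ \underbrace{2\Delta_h(M)}_{\text{open loop}}+\underbrace{4\varepsilon H_h}_{\text{chunked backups}}+\underbrace{24(\varepsilon H)^2}_{\text{lost memory}}\Big\}.$$

The algorithm does not need to know $\Delta_h(M)$, and its weight $\lambda$ is fixed by $\varepsilon$ and $H$. Our main result is that the last term is necessary.

**Theorem 4.2 (Lower bound).** *For every $k\le H$, there is a finite family of four-action survival MDPs, with common states and initial distribution, such that:*

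1. *In each member, some infinite open-loop sequence is optimal from each state.*
2. *One family of maps is an $(\varepsilon,h)$-oracle for every member and every $h$.*
3. *Every window-$k$ policy has regret $\Omega(\min\{1,\varepsilon H/k\}^2)$ on average over the family.*

*As $\varepsilon H/k\to\infty$, the family can be chosen so that the average regret is at least $1/2-o(1)$.*

**Corollary 4.3 (Minimax rate).** *If $k$ divides $h$ and $h\le H$, then for every $\Delta\ge0$,*

$$\mathcal R_k\asymp\min\Big\{1,\ \varepsilon H,\ \Delta+\frac{\varepsilon H}{h}+\Big(\frac{\varepsilon H}{k}\Big)^2\Big\},\qquad \mathcal R_\infty\asymp\min\Big\{1,\ \varepsilon H,\ \Delta+\frac{\varepsilon H}{h}\Big\}.$$

For example, take $\Delta=0$ and $h=H=1/\varepsilon$. A chunked policy achieves regret $O(\varepsilon)$. Given the same information, every learner of single-step policies has constant worst-case regret.

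In this example, the family of Theorem 4.2 has $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ states. The next theorem shows that $\exp(\Omega(\varepsilon^{-1}))$ states are necessary as $\varepsilon\to0$.

**Theorem 4.4 (Small state spaces).** *Suppose $M$ has $S$ states, $\Delta_h(M)=0$, $h\le H$ and $\varepsilon\le1/8$. From any $(\varepsilon,h)$-oracle one can construct a stationary policy with*

$$\|V^*-V^\pi\|_\infty=O\Big(\frac{\varepsilon H}{h}+\varepsilon\sqrt{H(1+\varepsilon H)\log(S/\varepsilon)}\Big).$$

All proofs are in Appendix A.

## 5. The Hard Instance

### 5.1 Setup

The state displays a script of safe actions, but each entry is erased just before it is needed. An open-loop policy reads the script in advance, while a single-step policy must guess. One wrong guess puts the agent in a hidden dangerous mode, where each further wrong guess costs order $\varepsilon$. Random passwords prevent an open-loop sequence from surviving many wrong guesses, so the danger is invisible to the backups.

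Put $N=\lceil5/\varepsilon\rceil$ and $\delta=1/N$. Fix $n\ge4$ and a secret $\theta\in[N]^n$. An action $(b,p)\in\{0,1\}^2$ names a *door* $b$ and a *password* $p$. We define the survival MDP $M_\theta$ as follows.

**States.** Besides $\bot$ and a safe absorbing state $\top$, there are two kinds of state.

- A *corridor* state is a script $(u_0,\dots,u_n)\in\mathcal A^{n+1}$. The initial state is a uniformly random script.
- A *room* displays its index $j\in\{0,\dots,n\}$, the remaining script $u_{j+1},\dots,u_n$, and two doors. Each door shows a password bit and a label. Labels lie in $[N]^n$ in room 0 and in $[N]$ in later rooms. A room with $j\ge1$ also displays the remaining entries $z_{j+1},\dots,z_n$ of a *key* $z\in[N]^n$.

**Building room $j$.** Write $u_j=(b_j,p_j)$.

- Door $b_j$ is the *scripted* door. It gets password $p_j$ and a fresh label. The label is uniform on $[N]^n$ if $j=0$, and uniform on $[N]\setminus\{\theta_j\}$ otherwise.
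- The other door gets a fresh uniform password. Its label is $\theta$ if $j=0$, and $z_j$ otherwise.

The resulting state does not record which door is scripted.

**Transitions.** In the corridor, any action other than $u_0$ fails. Action $u_0$ rotates the script to $(u_1,\dots,u_n,u_0)$. With probability $\delta$ the agent then enters room 0, built from the rotated script. Otherwise it stays in the corridor.

In a room, the agent fails unless its password matches the chosen door. In room 0, the label of that door becomes the key. In room $j\ge1$, the agent fails with probability $\delta$ if the chosen door is the only one labelled $\theta_j$. A surviving agent moves to a newly built room $j+1$, or to $\top$ if $j=n$.

**Reference MDP.** The MDP $M_\varnothing$ differs in three ways. Both labels of room 0 are independent and uniform, later fresh labels are uniform on $[N]$, and labels never cause failure. It does not depend on $\theta$.

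### 5.2 Results

**Lemma 5.1 (Open-loop control is optimal).** *From every state of $M_\theta$ other than $\bot$, some infinite action sequence never fails.*

**Lemma 5.2 (Backups hide the secret).** *$M_\theta$ and $M_\varnothing$ are $5\delta$-close.*

**Lemma 5.3 (Single-step policies fail).** *Let $\theta$ be uniform and fix a window-1 policy. Then $\Pr(\zeta\le2n+1)\ge\frac12-2e^{-\delta n/2}$. If $n\le N$, then also $\Pr(\zeta\le2n+1)\ge(\delta n)^2/32$.*

One factor $\delta n$ is the chance of acquiring the key $\theta$. The other is the chance of failing once it is acquired.

### 5.3 Q&As

**Q: Would a better critic bound avoid the loss?**

The critic error here is already independent of $H$. All the MDPs have $V^*=1$ on live states, so the optimal Q-function of $M_\varnothing$ is within $\varepsilon$ of that of every $M_\theta$. The loss arises when the policy is extracted.

**Q: How short can the policy's chunks be?**

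Let $\Delta=0$ in Corollary 4.3, and fix a small target regret $\rho$. Up to constants, it is necessary and sufficient that

$$h\gtrsim\varepsilon H/\rho\qquad\text{and}\qquad k\gtrsim\varepsilon H/\sqrt\rho.$$

The required policy chunk is thus shorter than the required critic chunk by a factor $\sqrt\rho$. This supports the decoupling in DQC and gives its worst-case limit.

**Q: Does the lower bound survive zero-mean noise, which is how Song et al. model errors?**

It does for a finite number of calls, when the noise may depend on the query. Suppose the learner makes $m$ calls. Each returns all backups of a chosen $V$, with conditionally zero-mean noise whose sup norm has second moment at most $\sigma^2$.

Put $\varepsilon=\sigma/\sqrt{2m}$, assumed at most 1, and let $\widetilde{\mathcal T}$ be the common oracle of Theorem 4.2. Answer each call with

$$\widetilde{\mathcal T}V+2mB\,(\mathcal TV-\widetilde{\mathcal T}V),\qquad B\sim\mathrm{Bernoulli}(1/(2m)),$$

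using a fresh $B$ each time. The mean is $\mathcal TV$, and the second moment of the noise is at most $2m\varepsilon^2=\sigma^2$. With probability at least $1/2$, every $B$ is zero and the learner sees nothing about $\theta$. The regret bound therefore holds up to a factor of two.

## 6. Related Work

**Action chunking.** Song et al. (2026) bound the mean-square error of a noisy iteration regularized toward a fixed guide. Our results concern the extracted policy and do not contradict theirs.

The closest policy bounds we know are those of Li et al. (2025b). Under an open-loop consistency condition on the data, they bound the loss of a chunked policy tightly. Their bound for executing only its first action is larger by a horizon factor. They also give tight bounds for that execution rule under a variability condition. Their errors come from confounding by closed-loop data, and their lower bounds concern specific learning and execution rules. Theorem 4.2 concerns approximation error and covers every learner.

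In imitation learning, Simchowitz et al. (2025) and Lazzati et al. (2026) prove compounding-error lower bounds for Markov imitators in continuous systems.

**Approximate dynamic programming and robust MDPs.** Proposition 3.1 adapts the classical loss of greedy policies (Singh and Yee, 1994). Scherrer and Lesner (2012) showed that time-dependent policies can save a horizon factor in approximate value and policy iteration. Our lower bound applies to such policies as well.

The MDPs consistent with an oracle form a non-rectangular uncertainty set. History dependence is known to help on such sets (Wiesemann et al., 2013). Corollary 4.3 gives the exact order of that advantage for the sets defined by chunked backups.

**Occupancy measures.** It is classical that a stationary policy can reproduce any discounted occupancy measure (Puterman, 1994; Laroche et al., 2022). Optimization against a reference occupancy appears in Syed et al. (2008) and Nachum et al. (2019). Theorem 4.1 combines these ideas with a second-order use of the simulation lemma (Kearns and Singh, 2002). The proof of Theorem 4.4 treats the chunked policy as a lifted Markov chain, in the spirit of Chen et al. (1999).

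## 7. Closing Remarks

Under bounded backup error, chunk guidance can reduce the regret of a single-step policy from order $\varepsilon H$ to order $\Delta+\varepsilon H/h+(\varepsilon H)^2$, and no method does better in the worst case. Guaranteeing small regret beyond $H\approx1/\varepsilon$ requires memory at execution time.

The results have limits. The oracle is accurate on all states and chunks, which strengthens the lower bound but idealizes the upper bounds. We do not claim that the model in Algorithm 1 can be fitted efficiently, or that benchmark tasks resemble the hard instance.

The rate on small state spaces also remains open. With $\Delta=0$, $h\asymp H$ and $S$ polynomial in $1/\varepsilon$, Theorem 4.4 and Proposition 3.2 place the longest horizon solvable by stationary policies between $\varepsilon^{-3/2}$, up to a logarithm, and $\varepsilon^{-2}$.

## A. Proofs

We repeatedly use the inequality $1-(1-\delta)^x\ge\delta x/2$, valid for $0\le\delta x\le1$.

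### A.1 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Flipping the first action changes each later state distribution by at most $\varepsilon$ in TV, so the oracle is valid. Always playing 0 is optimal, so $\Delta_h=0$.

The minimizer in (1) lies between the smallest and largest target. Hence both critics vanish at $\bot$ and are positive at the live state.

The oracle treats first action 1 as safe and first action 0 as risky. Each target for action 1 is therefore strictly larger than the corresponding target for action 0. The minimizer strictly increases when all targets do, so the greedy policy always plays 1. Its regret is

$$\frac{\gamma\varepsilon H}{1+\gamma\varepsilon H}\ge\tfrac14\min\{1,\varepsilon H\}.\qquad\square$$

**Proof of Proposition 3.2.** From each live state, one of the two alternating sequences never fails. Hence $\Delta_h=0$.

Fix an action sequence and run both MDPs from $w_i$ with the same coins. Until the sequence first departs from $i,1-i,i,\dots$, the runs differ only while they are in $\{f_0,f_1\}$. At any given time this has probability at most $\delta$. At the first departure, both runs fail unless they are in $\{f_0,f_1\}$. The TV distance is thus always at most $\delta$. Starting from $f_j$ adds at most $\delta$, so the MDPs are $\varepsilon$-close.

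Given a stationary policy, choose $\theta$ so that its action at $f_0$ is risky with probability at least $1/2$. From any live state, the policy fails or reaches $f_0$ within three steps with probability at least $(1-\delta)\delta$. It therefore fails within each block of four steps with conditional probability at least $\delta^2/4$. Taking $\lceil H\rceil$ blocks gives the claim. $\square$

### A.2 Proof of Theorem 4.1

We use the following standard fact (Puterman, 1994, Sections 5.5 and 6.9). The occupancy measures of all policies form a polytope, and each point $d$ of it is the occupancy measure of any stationary policy with $\pi(a\mid s)\propto d(s,a)$ at states of positive mass.

The minimum in Step 1 exists because the consistent models form a nonempty compact set and $\Delta_h$ is continuous. The saddle point in Step 3 exists by the minimax theorem.

Put $\eta=2\varepsilon$, so that $\lambda=\eta H$, and put $\Delta=\Delta_h(M)$. Since $M$ is a candidate in Step 1,

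$$\Delta_h(\widehat M)\le\Delta,\qquad\|\mathcal T_{\mathbf a}V-\widehat{\mathcal T}_{\mathbf a}V\|_\infty\le\eta\quad(V\in[0,1]^{\mathcal S},\ |\mathbf a|\le h).\tag{3}$$

**Lemma A.1.**

1. *For all $s,a$, we have $\gamma\,\mathrm{TV}(P(\cdot\mid s,a),\widehat P(\cdot\mid s,a))\le\eta$.*
2. *Every policy $\rho$ satisfies $\|d^\rho-\hat d^\rho\|_1\le2\lambda$.*
3. *The values of a stationary policy in $M$ and $\widehat M$ differ by at most $\lambda$. Those of an $h$-chunk policy differ by at most $\eta H_h$.*

*Proof.* For $E\subseteq\mathcal S$, apply (3) to $\mathbb 1_E$ and $1-\mathbb 1_E$ and subtract. This gives $2\gamma|P(E\mid s,a)-\widehat P(E\mid s,a)|\le2\eta$, which is part 1.

By part 1, the two trajectories can be coupled to disagree by time $t$ with probability at most $t\eta/\gamma$. Part 2 follows because $(1-\gamma)\sum_t\gamma^t\,t\eta/\gamma=\lambda$.

Part 3 follows from (3), since the evaluation operators contract by $\gamma$ and $\gamma^h$ respectively. $\square$

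**Proof of the theorem.** Let $W=\widehat V^*$. The measure $d^\circ$ maximizes $\langle d,\hat r+b^\circ\rangle$, so it is supported on actions that are optimal for that reward. By Step 4, $\pi$ is optimal for that reward from every state. Since $\|b^\circ\|_\infty\le\lambda$,

$$W-2\lambda\le\widehat V^\pi\le W.\tag{4}$$

Together with Lemma A.1(3), this gives $J^*-J(\pi)\le4\lambda=8\varepsilon H$.

For the second bound, write $\mathcal TU$ for the function $(s,a)\mapsto\mathcal T_aU(s)$. Telescoping shows that, for every policy $\rho$ and function $U$,

$$J(\rho)=\langle\mu,U\rangle+H\langle d^\rho,\mathcal TU-U\rangle.\tag{5}$$

Let $e=\mathcal TW-\widehat{\mathcal T}W$, so that $\|e\|_\infty\le\eta$. For $U=\widehat V^\pi$, inequality (4) and Lemma A.1(1) give

$$\mathcal TU-\widehat{\mathcal T}U=e+\gamma(P-\widehat P)(U-W)\ge e-2\eta\lambda.$$

Substitute this into (5) and use the Bellman equation for $\widehat V^\pi$:

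$$\begin{aligned}
J(\pi)&\ge\widehat J(\pi)+H\langle d^\pi,e\rangle-2\lambda^2\\
&\ge\widehat J(\pi)-\lambda\|\hat d^\pi-\hat d^{\pi_c}\|_1+H\langle d^{\pi_c},e\rangle-6\lambda^2\\
&\ge\widehat J(\pi_c)+H\langle d^{\pi_c},e\rangle-6\lambda^2.
\end{aligned}$$

The second line uses Lemma A.1(2) for both policies. The third holds because $\hat d^\pi=d^\circ$ maximizes (2).

Next apply (5) to $\pi_c$ with $U=W$. Since $\widehat{\mathcal T}W\le W$ and $\Delta_h(\widehat M)\le\Delta$,

$$J(\pi_c)\le\langle\mu,W\rangle+H\langle d^{\pi_c},e\rangle\le\widehat J(\pi_c)+\Delta+H\langle d^{\pi_c},e\rangle.$$

The terms containing $e$ cancel, so $J(\pi)\ge J(\pi_c)-\Delta-6\lambda^2$. Finally, Lemma A.1(3) gives $J(\pi_c)\ge J^*-\Delta-2\eta H_h$. $\square$

This proof is valid for every $\gamma\in(0,1)$.

### A.3 Proof of Theorem 4.2

**Proof of Lemma 5.1.** From a corridor state, repeat its script periodically. Whenever room 0 is entered, this sequence gives the scripted door and its password in every room. A scripted door in room $j\ge1$ never has label $\theta_j$, so the sequence never fails.

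From a room, take a door that carries no risk, give its displayed password, and follow the remaining script. At most one door carries risk, so this is possible. $\square$

**Proof of Lemma 5.2.** Fix an initial state, an action sequence and a time $t\ge1$. Couple the two runs so that they share the entry coins, the fresh passwords and the scripted label of room 0. In room $j\ge1$, let $M_\theta$ use the scripted label drawn by $M_\varnothing$, and redraw it if it equals $\theta_j$.

A scripted label in a room $j\ge1$ has no effect on later states in either MDP. The unscripted label of room 0 has an effect only if its door is taken. The states at time $t$ therefore agree unless one of four events occurs.

*(a) Room 0 is entered exactly at time $t$.* This has probability at most $\delta$.

*(b) The room occupied at time $t$ has a redrawn label.* The index of the reference run's room is independent of the labels, so this has probability at most $\delta$.

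*(c) The run enters room 0 from the corridor and takes the unscripted door.* Let $t_0$ be the first time the fixed sequence departs from the periodic repetition of the initial script. This time is deterministic. Before $t_0$, only scripted doors are chosen. At $t_0$, a run still in the corridor fails. The event therefore requires entry exactly at $t_0$, which has probability at most $\delta$.

*(d) The run in $M_\theta$ fails because of a label.* This requires giving the correct password either in the initial room or at an unscripted door of a newly built room. The password of such an unscripted door is a fresh fair bit, and the action is fixed in advance. Each attempt therefore ends the run with conditional probability at least $1/2$. The expected number of correct passwords at these doors is at most $\sum_{i\ge1}2^{-i}=1$. Including the initial room, the event has probability at most $2\delta$.

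The four bounds sum to $5\delta$. $\square$

**Proof of Lemma 5.3.** Correcting a wrong corridor action or a wrong password can only delay failure. We may thus assume that the policy makes neither mistake.

Let $T$ be the time of entry into room 0. It is geometric with parameter $\delta$ and independent of the initial script and $\theta$. Condition on $T$. The rotated script $(u_0,\dots,u_n)$ is still uniform.

Sample all fresh labels, fresh passwords and policy coins in advance. Let $R_0$ be room 0. For $j\ge1$, let $R_j$ be the room that would be built if the key were $\theta$. These rooms do not depend on the agent's choices. Let $X_j$ indicate that the policy, shown $R_j$ at time $T+j$, chooses the unscripted door.

Given $b_0$, the doors of $R_0$ carry two independent uniform passwords and two independent uniform labels. These are independent of the remaining script. Hence $R_0$ is independent of $b_0$, and $X_0$ is a fair bit.

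For $j\ge1$, let $B_j$ consist of $u_j$, $\theta_j$ and the fresh variables of room $j$. These blocks are independent. The doors of $R_j$ are a function of $B_j$, and the rest of $R_j$ is a function of $B_{j+1},\dots,B_n$.

Given either value of $b_j$, the doors carry two independent fair passwords and, independently, a uniform ordered pair of distinct labels. So $b_j$ is independent of the doors, the later blocks and the policy coins taken together. These variables determine the policy's choice in $R_j$, as well as $X_{j+1},\dots,X_n$. It follows that $X_1,\dots,X_n$ are independent fair bits.

Put $X=\sum_{j\ge1}X_j$. If $X_0=1$, the key is $\theta$, and each unscripted choice causes failure with probability $\delta$. When $T\le n$, any such failure occurs by time $2n+1$. Conditionally on each such $T$, the probability of failure by that time is at least

$$q=\mathbb E\big[X_0\big(1-(1-\delta)^X\big)\big].$$

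First, $q\ge\frac12-\mathbb E(1-\delta)^X=\frac12-(1-\delta/2)^n$. Since $\Pr(T>n)\le e^{-\delta n}$, the first claim follows.

Now let $4\le n\le N$. The variables $X_0$ and $X$ may be dependent, but Cauchy–Schwarz gives

$$\mathbb E[X_0X]\ge\frac n4-\sqrt{\operatorname{Var}X_0\operatorname{Var}X}=\frac{n-\sqrt n}{4}\ge\frac n8.$$

Hence $q\ge\delta n/16$. Multiplying by $\Pr(T\le n)\ge\delta n/2$ proves the second claim. $\square$

**Proof of the theorem.** Slow every MDP down by a factor $k$. Replace each non-absorbing state $s$ by $(s,1),\dots,(s,k)$, and start at counter 1. For $i<k$, action $(0,0)$ moves $(s,i)$ to $(s,i+1)$ and all other actions fail. In $(s,k)$, the original transition is applied and the counter resets.

Lemma 5.1 is preserved by inserting the forced actions. Lemma 5.2 is also preserved, because each new state distribution is the image of an original one under a map common to both MDPs. Since $5\delta\le\varepsilon$, properties 1 and 2 hold, with the backups of the slowed reference MDP as the oracle.

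In $(s,k)$, a window-$k$ policy sees only the time, $k$ copies of $s$, and forced actions. Its decisions thus define a window-1 policy in the original MDP. Mistakes at forced steps only hasten failure. By Lemma 5.3, for $4\le n\le N$, the average regret is at least

$$\gamma^{k(2n+1)}(\delta n)^2/32.$$

Take $n=\max\{4,\min\{N,\lfloor H/k\rfloor\}\}$. Then $k(2n+1)\le9H$. Since $\delta\ge\varepsilon/6$, we also have $\delta n\ge\min\{1,\varepsilon H/(12k)\}$. This proves property 3.

For the last statement, take $n=\lceil\sqrt{NH/k}\rceil$. As $\varepsilon H/k\to\infty$, we have $\delta n\to\infty$ and $kn/H\to0$. The first bound of Lemma 5.3 then gives average regret at least $1/2-o(1)$. $\square$

### A.4 Proof of Corollary 4.3

**Upper bounds.** Theorem 4.1 gives $8\varepsilon H$ for every $k$, and regret never exceeds 1.

For the remaining bound, form the MDP with actions $\mathbf a\in\mathcal A^k$, discount $\gamma^k$, the $k$-step transitions, and rewards $\mathcal T_{\mathbf a}0/(1-\gamma^k)\in[0,1]$. Its one-step backups are the maps $\mathcal T_{\mathbf a}$. The given oracle is an $(\varepsilon,h/k)$-oracle for it.

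Because $V_h^*\le V_k^*\le V^*$, this MDP has chunking gap at most $\Delta$ and optimal return at least $J^*-\Delta$. Theorem 4.1 yields a $k$-chunk policy with regret at most

$$3\Delta+4\varepsilon H_h+24(\varepsilon H_k)^2.$$

This proves the bound on $\mathcal R_k$. Taking $k=h$ proves the bound on $\mathcal R_\infty$.

**Lower bounds.** When one oracle serves a whole family, the learner's output is independent of the member. A bound on the average regret of every fixed policy therefore also holds for randomized learners.

Theorem 4.2 supplies the quadratic term. For the other terms we use two pairs of survival MDPs, each indexed by $\theta\in\{0,1\}$ and with actions $\{0,1\}$.

*First pair.* There is one live state, and action $a\ne\theta$ fails with probability $\delta=\min\{\varepsilon/h,1/H\}$. Then $\Delta_h=0$. State distributions after at most $h$ steps differ by at most $\delta h\le\varepsilon$, so the pair has a common oracle.

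*Second pair.* The live states are $\{0,1\}$, and a surviving agent moves to a uniformly random one. Action $a\ne s\oplus\theta$ fails with probability $\delta=\min\{\varepsilon,\Delta/H,1/H\}$. Every policy loses at most $\delta H$, so $\Delta_h\le\Delta$. Under a fixed sequence, each step after the first fails with probability $\delta/2$ in both MDPs. Hence they are $\delta$-close.

In either pair, each live state-action pair is risky for exactly one value of $\theta$. Run an arbitrary policy for $t=\lfloor H\rfloor$ steps with failures switched off. On every trajectory, at least $t/2$ actions are risky for one of the two values. Averaged over $\theta$, the probability of failure by time $t$ is thus at least

$$\tfrac12\big(1-(1-\delta)^{t/2}\big)\ge\delta t/8.$$

The average regret is therefore $\Omega(\delta H)$. The two pairs give the lower bounds $\min\{1,\varepsilon H/h\}$ and $\min\{1,\varepsilon H,\Delta\}$ for unrestricted policies, up to constants. Taking the largest applicable bound completes the proof. $\square$

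### A.5 Proof of Theorem 4.4

Take $\widehat M$ and a deterministic $\pi_c$ from Steps 1 and 2 of Algorithm 1. Put $\eta=2\varepsilon\le1/4$ and $L=\log(S/\eta)\ge1$. By (3), $W:=\widehat V^*=\widehat V_h^*$.

**The policy.** Let

$$\mathcal Y=\{(s,\mathbf a):1\le|\mathbf a|\le h,\ \widehat{\mathcal T}_{\mathbf a}W(s)=W(s)\}.$$

This set contains $(s,\pi_c(s))$ for every $s$. Define a Markov kernel $K$ on $\mathcal Y$ as follows. From $(s,(a,\mathbf b))$, draw $s'\sim\widehat P(\cdot\mid s,a)$. Move to $(s',\mathbf b)$, or to $(s',\pi_c(s'))$ if $\mathbf b$ is empty.

The chain stays in $\mathcal Y$. Indeed, $\widehat{\mathcal T}_{\mathbf b}W\le W$ everywhere, and strict inequality at a possible $s'$ would imply $\widehat{\mathcal T}_a\widehat{\mathcal T}_{\mathbf b}W(s)<W(s)$.

Let $\nu_0$ be uniform on the pairs $(s,\pi_c(s))$, and put $\nu=\eta\sum_{t\ge0}(1-\eta)^t\nu_0K^t$. Writing $\nu(s)$ for the state marginal, we have

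$$\nu(s)\ge\eta/S,\qquad\nu K\le\nu/(1-\eta).\tag{6}$$

At state $s$, the policy $\pi$ draws a sequence from $\nu(\cdot\mid s)$ and plays its first action.

**Lemma A.2 (Potential).** *For $y=(s,(a,\mathbf b))\in\mathcal Y$, let $g(y)=W(s)-\mathcal T_aW(s)$. There is a function $\Psi:\mathcal Y\to[-2\eta,\eta]$ with*

$$g\le\Psi-K\Psi+2\eta/h+2\eta^2.$$

*Proof.* For $|\mathbf a|\le h$, let $\Phi(s,\mathbf a)=W(s)-\mathcal T_{\mathbf a}W(s)$, which is zero for the empty sequence. By (3), $\Phi\ge-\eta$ everywhere and $\Phi\le\eta$ on $\mathcal Y$. Moreover,

$$\begin{aligned}
\Phi(y)-g(y)&=\gamma\,\mathbb E_P\Phi(s',\mathbf b)\ \ge\ \gamma\,\mathbb E_P\min\{\Phi(s',\mathbf b),\eta\}\\
&\ge\gamma\,\mathbb E_{\widehat P}\Phi(s',\mathbf b)-2\eta^2\ \ge\ \mathbb E_{\widehat P}\Phi(s',\mathbf b)-\eta/H-2\eta^2.
\end{aligned}$$

The middle inequality uses Lemma A.1(1) and the fact that the truncation is inactive under $\widehat P$.

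Set $\Psi(s,\mathbf a)=\Phi(s,\mathbf a)-\eta|\mathbf a|/h$. Then

$$K\Psi(y)\le\mathbb E_{\widehat P}\Phi(s',\mathbf b)-\eta|\mathbf b|/h.$$

This is an equality if $\mathbf b$ is nonempty. If $\mathbf b$ is empty, it holds because $\Psi\le0$ on sequences of length $h$. Combining the two displays and using $h\le H$ proves the lemma. $\square$

Fix an initial state $s_0$, and let $p_t$ be the law of $s_t$ under $\pi$ in the true MDP. For a law $p$ on states, define $\bar p(s,\mathbf a)=p(s)\nu(\mathbf a\mid s)$. Let $q_{t+1}$ be the state marginal of $\bar p_tK$. By Lemma A.1(1) and $\gamma\ge1/2$,

$$\mathrm{TV}(q_{t+1},p_{t+1})\le2\eta.\tag{7}$$

The quantity $I_t=\mathrm{KL}(\bar p_tK\,\|\,\bar q_{t+1})$ measures the effect of forgetting the remaining sequence and drawing a new one.

**Lemma A.3 (Entropy).** $\sum_t\gamma^tI_t\le L(1+7\eta H)$.

*Proof.* Let $F(p)=\sum_sp(s)\log(p(s)/\nu(s))=\mathrm{KL}(\bar p\,\|\,\nu)$. By (6), $0\le F\le L$. The chain rule, (6) and data processing give

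$$F(q_{t+1})+I_t=\mathrm{KL}(\bar p_tK\,\|\,\nu)\le\mathrm{KL}(\bar p_tK\,\|\,\nu K)+\log\frac1{1-\eta}\le F(p_t)+2\eta.$$

By Fano's inequality applied to a maximal coupling, two laws on $\mathcal S$ at TV distance at most $\xi\le1/2$ have entropies within $\xi\log(eS/\xi)$. Their expectations of $\log(1/\nu(s))$ differ by at most $\xi L$. With $\xi=2\eta$, inequality (7) gives $|F(q_{t+1})-F(p_{t+1})|\le5\eta L$. Hence

$$I_t\le F(p_t)-F(p_{t+1})+7\eta L.$$

Every bounded sequence satisfies

$$\sum_t\gamma^t(x_t-x_{t+1})\le\sup_tx_t-\inf_tx_t.\tag{8}$$

Applying this to $x_t=F(p_t)$ proves the lemma. $\square$

**Proof of the theorem.** By (5), with initial state $s_0$, and Lemma A.2,

$$\begin{aligned}
W(s_0)-V^\pi(s_0)&=\sum_t\gamma^t\langle\bar p_t,g\rangle\\
&\le\frac{2\eta H}{h}+2\eta^2H+\sum_t\gamma^t\langle\bar p_t-\bar p_{t+1},\Psi\rangle+\sum_t\gamma^t\langle\bar p_{t+1}-\bar p_tK,\Psi\rangle.
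\end{aligned}$$

The first sum on the last line is at most $3\eta$ by (8). By (7) and Pinsker's inequality, each inner product in the second sum is at most $3\eta(2\eta+\sqrt{I_t/2})$. Cauchy–Schwarz and Lemma A.3 now give

$$W(s_0)-V^\pi(s_0)\le\frac{2\eta H}{h}+8\eta^2H+3\eta+3\eta\sqrt{HL(1+7\eta H)/2}.$$

Up to a constant factor, the last term dominates the two before it. Finally, $V^*=V_h^*\le W+\eta H_h$ by Lemma A.1(3). Since $s_0$ was arbitrary, the theorem follows. $\square$
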